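# Sparsest I-maps Are NP-hard to Approximate within (1/2 − ε)n

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert showed that finding an I-map with a minimum number of arcs is NP-hard, even with an independence oracle. We determine how well this minimum can be approximated. For $n$ variables, a simple algorithm achieves a factor $n/2$, and we prove that $(1/2-\varepsilon)n$ is NP-hard for every $\varepsilon>0$. In fact, it is NP-hard to distinguish positive distributions that have an I-map with $(1+\varepsilon)n$ arcs from those for which every I-map contains a complete graph on $(1-\varepsilon)n$ variables. Without any complexity assumption, the same gap forces $2^{\Omega(n)}$ oracle queries. For binary variables, NP-hardness holds with $(3+\varepsilon)n$ arcs in place of $(1+\varepsilon)n$.

**Keywords:** Bayesian belief networks, learning, I-maps, independence oracle, hardness of approximation.

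## 1 Introduction

A Bayesian belief network expresses independencies by leaving out arcs [Pearl, 1988]. A complete graph can represent every distribution, but it says nothing about any of them. A natural goal of learning is therefore an I-map with as few arcs as possible. This is also the objective of the sparsest permutation method in causal discovery [Raskutti and Uhler, 2018].

Bouckaert showed that this goal is NP-hard to reach, even when an oracle answers all questions about independence [Bouckaert, 1994, Theorem 4.1]. NP-hardness was later proved for maximizing a Bayesian score [Chickering, 1996] and for minimizing the number of parameters of an I-map [Chickering et al., 2004]. The latter result allows several kinds of oracle and has been extended to a promise version [Bhattacharyya et al., 2024]. These theorems concern exact optimization. Hardness of approximation is known for other objectives: within a constant factor for the likelihood of polytrees [Dasgupta, 1999], and within $n^{1-\varepsilon}$ for arbitrary local scores given as input [Harviainen et al., 2026].

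If the distribution has a perfect map of bounded degree, polynomially many queries suffice [Spirtes et al., 2000]. For general perfect maps, exact identification takes between $2^{\Omega(s)}$ and $n^{O(s)}$ queries, where $s$ is the size of the largest undirected clique in the essential graph [Franquesa Monés et al., 2026]. With $O(n)$ arcs, $s$ is $O(\sqrt n)$.

In this paper we show that, in the setting of Bouckaert's theorem, no efficient algorithm can be guaranteed to improve noticeably on the complete graph. This is so even when some I-map has hardly more arcs than a tree. The best possible approximation factor follows, including its leading constant.

Section 2 collects notation and the known results that we use. The theorems are stated in Section 3. Section 4 introduces a family of distributions, from which we derive the bound on queries in Section 5 and NP-hardness in Section 6. Binary variables are treated in Section 7, and Section 8 lists what remains open.

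## 2 Preliminaries

Let $P$ be a distribution over a set $U$ of $n$ discrete variables. It is *positive* if every instantiation of $U$ has positive probability. For disjoint sets $X,Z,Y$, the *independency statement* $I(X,Z,Y)$ means that $P(XYZ)P(Z)=P(XZ)P(YZ)$ for all values. For $u\in X$ and $v\in Y$, it implies both $I(u,Z,v)$ and $I(u,XYZ\setminus\{u,v\},v)$. An *oracle* tells whether a given statement holds.

A *network structure* $B_S$ is a directed acyclic graph on $U$. Fix an ordering of $U$ that its arcs obey. Write $\pi_x$ for the parent-set of $x$ and $\mathrm{pre}(x)$ for the set of variables before $x$. Then $B_S$ is an *I-map* of $P$ if and only if

$$I(x,\ \pi_x,\ \mathrm{pre}(x)\setminus\pi_x)\quad\text{for all }x\in U \tag{1}$$

[Pearl, 1988]. In particular, we have the following.

**Lemma 2.1** *If $u$ precedes $v$ and the two are not adjacent in an I-map, then $I(u,\mathrm{pre}(v)\setminus\{u\},v)$ holds.*

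Let $a(P)$ be the minimum number of arcs in an I-map of $P$. A *clique* is a set of pairwise adjacent variables. We call $P$ *$\varepsilon$-dense* if every I-map of $P$ has a clique of at least $(1-\varepsilon)n$ variables. Throughout, $0<\varepsilon<1$, and $\log$ has base two.

Binary variables take the values $\pm1$. The *density* of a set of binary variables is its distribution divided by the uniform distribution. We write densities as multilinear polynomials. Marginalizing over a variable means averaging over it, which deletes the monomials that contain it. Suppose that the density of $Z\cup\{u,v\}$ becomes $f_0+f_1u+f_2v+f_3uv$ when all of $Z$ is set to $+1$. Then

$$I(u,Z,v)\quad\text{implies}\quad \Delta:=f_0f_3-f_1f_2=0. \tag{2}$$

A family of distributions is *explicit* if each member has a description of length polynomial in $n$ from which every marginal probability and every oracle answer can be computed in polynomial time. On such a family, an oracle adds no computational power.

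A *constraint system* has unknowns with values in $\{1,\dots,q\}$ and a list of $\nu$ constraints. Each constraint names two unknowns and specifies the pairs of values that satisfy it. The *value* of the system is the largest fraction of constraints satisfied by one assignment.

**Theorem 2.2** [Arora and Safra, 1998; Arora et al., 1998; Raz, 1998] *For every $\gamma>0$ there is a $q$ such that it is NP-hard to distinguish constraint systems of value $1$ from those of value at most $\gamma$.*

We may enlarge $q$ by adding values that satisfy no constraint. We may also assume that $\nu$ is large, by repeating the list of constraints.

**Lemma 2.3** *For every $\beta>0$ there is a $d$ such that, given $m$, one can construct in time polynomial in $m$ a graph on $m$ vertices, of maximum degree at most $d$, in which any two disjoint sets of at least $\beta m$ vertices are joined by an edge.*

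This is standard. Take the expander of [Gabber and Galil, 1981] on $\lceil\sqrt m\rceil^2\le4m$ vertices. Raise it to a constant power so that its nontrivial normalized eigenvalues are below $\beta/4$ in absolute value, and keep $m$ of the vertices. The expander mixing lemma then gives the required edges [Hoory et al., 2006].

## 3 Search Algorithms

Consider the following pruning algorithm. Fix any ordering. For each variable $x$, start with $\pi_x=\mathrm{pre}(x)$, inspect the members of $\pi_x$ in turn, and delete a member whenever (1) remains true without it. This yields an I-map after $\binom n2$ queries.

**Theorem 3.1** *The pruning algorithm returns an I-map with at most $\frac n2\,a(P)$ arcs.*

*Proof.* The connected components $K_1,K_2,\dots$ of an optimal I-map are mutually independent, and $a(P)\ge\sum_j(|K_j|-1)$. For $x\in K_j$ and any set $Z$ of other variables, $P(x|Z)=P(x|Z\cap K_j)$. So every member of $\pi_x$ outside $K_j$ is deleted when it is inspected. At most $\sum_j\binom{|K_j|}2\le\frac n2a(P)$ arcs remain. ∎

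Our main theorem shows that this elementary bound is the best possible.

**Theorem 3.2** *For every $\varepsilon>0$, it is NP-hard to distinguish distributions with $a(P)\le(1+\varepsilon)n$ from $\varepsilon$-dense distributions. This holds for an explicit family of positive distributions in which one variable has polynomially many values and all others are binary.*

The reduction is deterministic and produces a polynomially long list of distributions. On a yes-instance at least one of them has $a(P)\le(1+\varepsilon)n$, and on a no-instance all of them are $\varepsilon$-dense.

**Corollary 3.3** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm with an independence oracle always finds an I-map with at most $(\frac12-\varepsilon)n\cdot a(P)$ arcs.*

*Proof.* Apply Theorem 3.2 with a parameter $\delta$ so small that $(\frac12-\varepsilon)(1+\delta)<\frac12(1-\delta)^2$. In the first case such an algorithm returns at most $(\frac12-\varepsilon)(1+\delta)n^2$ arcs. In the second case it must return at least $\frac12(1-\delta)^2n^2-n$ arcs. The reduction allows $n$ to be as large as we wish, so the number of arcs separates the two cases. ∎

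The same gap defeats algorithms with unlimited computing time if they see $P$ only through the oracle.

**Theorem 3.4** *For every $\varepsilon>0$ there is a $c>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm is given the value sets of the variables and an oracle for $P$. Suppose that for every positive $P$ with $a(P)\le(1+\varepsilon)n$ it returns, with probability at least $2/3$, an I-map whose cliques all have fewer than $(1-\varepsilon)n$ variables. Then it makes at least $2^{cn}$ queries in the worst case.*

There are at most $4^n$ statements to ask about, so this is optimal up to the constant $c$. Finally, a variable with many values affects only the constant in Theorem 3.2.

**Theorem 3.5** *For every $\varepsilon>0$, it is NP-hard to distinguish distributions with $a(P)\le(3+\varepsilon)n$ from $\varepsilon$-dense distributions, for an explicit family of positive distributions over binary variables.*

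As in Corollary 3.3, it follows that a factor $(\frac16-\varepsilon)n$ is NP-hard for binary variables.

## 4 Distributions with a Hub

Our distributions have a set $V$ of binary variables and one further variable $h$, the *hub*. The variables placed before the hub are independent if they contain no member of a prescribed family $\mathcal F$. Those placed after the hub interact along the paths of an expander, which costs few arcs only if few of them are left. A sparse I-map thus requires a large set that contains no member of $\mathcal F$.

### 4.1 Construction

Given $\varepsilon$, put $\beta=\varepsilon/8$ and take $d$ from Lemma 2.3. Let $\eta$ be the largest integer power of two with $\eta\le\varepsilon/(4d)$. Let $|V|=m$ be large, let $n=m+1$, and let $M$ be the graph on $V$ given by Lemma 2.3. Put

$$b=\lceil\beta m\rceil,\qquad L=2\lceil\log m\rceil+3 .$$

A *path* will mean a simple path in $M$ with between $1$ and $L$ edges, together with a direction. Since $d$ is constant, there are polynomially many paths.

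Let $3\le k<m$, and let $\mathcal F$ be a family of $k$-subsets of $V$. The hub has two kinds of values.

- A value $(F,s)$ consists of any $k$-subset $F$ of $V$ and a sign $s_x$ for each $x\in F$. Given this value, $V$ has density $\prod_{x\in F}(1+s_xx/2)$. So the variables are independent.
- A value $(\omega,s)$ consists of a path $\omega$ and a sign $s_{xy}$ for each edge $xy$ of $\omega$. Given this value, $V$ has density $\prod_{xy\in\omega}(1+s_{xy}xy/2)$. So the variables on $\omega$ form a Markov chain, and the others are independent and uniform.

Let $N$ be the number of values of the hub, and let $\theta=1/\binom mk$. A value $(F,s)$ with $F\in\mathcal F$ gets probability $(1+\theta\prod_{x\in F}s_x)/N$. Every other value gets probability $1/N$. This defines a positive distribution $P_{\mathcal F}$. Neither the value set of $h$ nor the conditional distributions $P(V|h)$ depend on $\mathcal F$.

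Sum over the signs, using $\sum_{s=\pm1}(1+sx/2)=2$ and $\sum_{s=\pm1}s(1+sx/2)=x$. We find that the marginal density of $V$ is

$$1+\frac\theta N\sum_{F\in\mathcal F}\ \prod_{x\in F}x. \tag{3}$$

For constant $k$ these distributions are explicit. Indeed, $N$ is polynomial, and each conditional density has at most $2^{\max(k,L)}$ monomials. So every marginal can be written out in polynomial time, separately for each value of $h$ if it involves $h$. The identity that defines $I(X,Z,Y)$ can then be checked by multiplying out.

### 4.2 Sparse I-maps

For $C\subseteq V$, let $w(C)$ be the number of paths whose vertices all lie in $C$, except possibly the last one.

**Lemma 4.1** *(a) If $C$ meets every member of $\mathcal F$, then $a(P_{\mathcal F})\le m+w(C)$.*

*(b) Let $C$ be random. Suppose that each variable lies in $C$ with probability at most $\eta$, and that these events are independent along each path. Then $w(C)\le\varepsilon m$ with probability at least $1/2$.*

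*Proof.* (a) Order $V\setminus C$ first, then $h$, then $C$. By (3), the variables of $V\setminus C$ are independent and need no parents. Make all of them parents of $h$. To $x\in C$ give as parents $h$ and every earlier variable that ends a path starting at $x$ and counted by $w(C)$. There are at most $m+w(C)$ arcs.

It remains to check (1) for $x\in C$. Fix the value of $h$. Unless this value is $(\omega,s)$ with $x$ on $\omega$, the variable $x$ is independent of the rest of $V$. In the remaining case, $x$ depends on the earlier variables only through the nearest earlier variable on each side of it along $\omega$. The variables between $x$ and such a variable come later than $x$, so they lie in $C$. Hence the nearest earlier variables are parents of $x$.

(b) There are at most $md^\ell$ paths with $\ell$ edges, and each is counted with probability at most $\eta^\ell$. So the expectation of $w(C)$ is at most $m\sum_{\ell\ge1}(d\eta)^\ell\le\varepsilon m/2$. Apply Markov's inequality. ∎

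### 4.3 Dense I-maps

**Lemma 4.2** *Let $Z\subseteq V$ and $v\in V\setminus Z$. In (a) and (b), let $u$ be another variable of $V\setminus Z$.*

*(a) If $\{u,v\}\subseteq F\subseteq Z\cup\{u,v\}$ for some $F\in\mathcal F$, then $I(u,Z,v)$ fails.*

*(b) If some path from $u$ to $v$ avoids $Z$, then $I(u,Z\cup\{h\},v)$ fails.*

*(c) The statement $I(h,Z,v)$ fails.*

*Proof.* (a) Put $\lambda=\theta/N$. By (3), the coefficients in (2) satisfy $f_0\ge1$, $f_3\ge\lambda$ and $0\le f_1,f_2\le\lambda|\mathcal F|$. Since $|\mathcal F|\le1/\theta$ and $N\ge2^k/\theta$, we have $\lambda|\mathcal F|^2<1$. Thus $\Delta>0$.

(b) Let the path be $\omega$, with $\ell$ edges. Given $h=(\omega,s)$ and any values of $Z$, both $u$ and $v$ have mean $0$, while $uv$ has mean $\pm2^{-\ell}$.

(c) Take a $k$-set $F$ that contains $v$. Given $h=(F,s)$ and any values of $Z$, the mean of $v$ is $s_v/2$. By positivity, both signs occur. ∎

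The next lemma is a short-path version of the fact that good expansion forces large cliques in elimination orderings [Lipton et al., 1979]. Its proof uses the standard device of deleting a largest non-expanding set; see [Krivelevich, 2019].

**Lemma 4.3** *For every $R\subseteq V$ with $|R|=5b$, there is a set $X$ of fewer than $b$ variables such that any two variables of $V\setminus(R\cup X)$ are joined by a path whose inner vertices lie in $R$.*

*Proof.* Call $S\subseteq R$ *poor* if it has at most $|S|$ neighbors in $R\setminus S$. No poor set has $b\le|S|\le2b$, since at least $b$ other vertices of $R$ would then have no edge to $S$. Let $S_0$ be a largest poor set of size less than $b$, possibly empty, and put $R'=R\setminus S_0$.

Every non-empty $T\subseteq R'$ with $|T|\le b$ has more than $|T|$ neighbors in $R'\setminus T$. Otherwise $S_0\cup T$ would be a poor set larger than $S_0$ and of size at most $2b$. Hence, in the graph induced by $R'$, every ball of radius $\lceil\log m\rceil$ has at least $b$ vertices. Two such balls intersect or are joined by an edge. So this graph has diameter at most $L-2$.

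Let $X$ consist of the variables outside $R$ with no neighbor in $R'$. Since $|R'|\ge b$, we have $|X|<b$. Any two of the remaining variables can be joined through $R'$ with at most $L$ edges. ∎

Call $\mathcal F$ *rich* if for every $Z\subseteq V$ with $|Z|\ge b$ and all distinct $u,v\in V\setminus Z$, there is an $F\in\mathcal F$ with $\{u,v\}\subseteq F\subseteq Z\cup\{u,v\}$.

**Lemma 4.4** *If $\mathcal F$ is rich, then $P_{\mathcal F}$ is $\varepsilon$-dense.*

*Proof.* Take an I-map and an ordering that it obeys. Let $R$ consist of the last $5b$ variables of $V$, and take $X$ from Lemma 4.3. Discard $R$, $X$ and the first $b$ variables of $V$. At least $m-7b$ variables of $V$ remain, which is at least $(1-\varepsilon)n$ for large $m$.

Let $u$ and $v$ be two of them, with $u$ first. The set $Z=(\mathrm{pre}(v)\cap V)\setminus\{u\}$ has at least $b$ elements and is disjoint from $R$. If $h$ comes after $v$, Lemma 4.2(a) applies. If $h$ comes before $v$, Lemma 4.2(b) applies. In both cases $I(u,\mathrm{pre}(v)\setminus\{u\},v)$ fails, so $u$ and $v$ are adjacent by Lemma 2.1. ∎

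## 5 Number of Queries

We now prove Theorem 3.4. Take $k=b+2$. For $C\subseteq V$, let $P^C$ be the distribution $P_{\mathcal F}$ in which $\mathcal F$ consists of all $k$-sets that meet $C$. For $C=V$ this family is rich, so $P^V$ is $\varepsilon$-dense.

Consider a query $I(X,Z,Y)$ about $P^C$, with $X$ and $Y$ non-empty, and put $T=XYZ$.

- If $h\in Z$, the answer is determined by $P(V|h)$, which does not depend on $C$.
- If $h\in X\cup Y$, the answer is no, by Lemma 4.2(c).
- If $T\subseteq V$, and $|T|<k$ or $T\cap C=\emptyset$, the answer is yes, by (3).
- If $T\subseteq V$, $|T|\ge k$ and $T\cap C\ne\emptyset$, the answer is no. To see this, choose $u\in X$, $v\in Y$ and a $k$-subset of $T$ that contains $u$ and $v$ and meets $C$. By Lemma 4.2(a), $I(u,T\setminus\{u,v\},v)$ fails.

So $P^C$ and $P^V$ give different answers only if $T\subseteq V$, $|T|\ge k$ and $T\cap C=\emptyset$. Put each variable in $C$ independently with probability $\eta$. A fixed query then receives different answers with probability at most $(1-\eta)^k\le e^{-\eta\beta m}$.

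Suppose that an algorithm as in the theorem makes at most $Q$ queries. We turn it into a test. Run the algorithm, allowing it $Q$ queries, and check (1) for its output with at most $n$ more. Accept if the output is an I-map whose cliques all have fewer than $(1-\varepsilon)n$ variables.

The test never accepts $P^V$. By Lemma 4.1, $a(P^C)\le(1+\varepsilon)n$ with probability at least $1/2$, so the test accepts $P^C$ with probability at least $1/3$. Now fix the random choices of the algorithm. The run on $P^C$ coincides with the run on $P^V$ unless one of the at most $Q+n$ queries of the latter is answered differently. Therefore

$$\tfrac13\le(Q+n)\,e^{-\eta\beta m},$$

which proves Theorem 3.4. ∎

## 6 NP-hardness

To prove Theorem 3.2, we encode a constraint system in $\mathcal F$. A satisfying assignment will give a small set $C$ that meets every member of $\mathcal F$, while a system of low value will give a rich family. A gap of this kind is known for vertex cover in hypergraphs [Dinur et al., 2005]. We need in addition that $C$ contains few paths of $M$, so we give a direct construction.

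Put $\Lambda=\ln(2/\beta)/\eta$ and fix $\gamma<1/(8\Lambda^2)$. Take $q$ from Theorem 2.2, enlarged to a power of two with $q\ge1/\eta$, and put $r=\eta q$. All these numbers are constants.

### 6.1 Types

A *slot* is one of the $2\nu$ occurrences of an unknown in a constraint. A *type* is a sequence of $r$ pairs, each consisting of a slot and a value. For each of its pairs, the type *forbids* the value for the unknown in the slot. There are $J=(2\nu q)^r$ types.

A set of types is *refuting* if there is a constraint in which every satisfying pair contains a value forbidden by some type of the set. A refuting set has a refuting subset of at most $2q$ types, one for each forbidden value of the two unknowns involved.

**Lemma 6.1** *If the system has value at most $\gamma$, then every set of at least $\beta J/2$ types is refuting.*

*Proof.* Given such a set, let the *list* of an unknown consist of its values that are not forbidden. Let $\varphi q$ be the average list size over the slots. Every type in the set consists of forbidden pairs, so

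$$\beta/2\le(1-\varphi)^r\le e^{-\varphi r}.$$

Hence $\varphi q\le\Lambda$. For at least half of the constraints, the two list sizes therefore have sum at most $4\Lambda$, and so product at most $4\Lambda^2$.

We finish with the usual rounding of lists (compare [Lund and Yannakakis, 1994]). If the set is not refuting, every constraint has a satisfying pair within its two lists. Choosing each value uniformly from its list then satisfies an expected fraction of at least $1/(8\Lambda^2)>\gamma$ of the constraints, a contradiction. ∎

### 6.2 Assigning Types to Variables

Let $m=J^3$. Give each variable of $V$ a sequence of $r$ slots, using all $(2\nu)^r$ sequences equally often. To complete its type, each variable needs a sequence of $r$ values. We draw these from a small sample space, built by the method of [Schulman, 1992].

Identify the sequences of $r$ values with the field $\mathbb F$ of $q^r$ elements. Let $\mathcal S$ consist of all pairs of variables and all vertex sets of paths. Let $e$ be the least integer with $|\mathbb F|^e>|\mathcal S|\,|\mathbb F|^L$. Since $L=O(\log m)$, the number $|\mathbb F|^e$ is polynomial in $m$.

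Choose vectors $g_x\in\mathbb F^e$, one variable at a time, so that the vectors within each $S\in\mathcal S$ are linearly independent. At each step at most $|\mathcal S|\,|\mathbb F|^L$ vectors are excluded, so exhaustive search succeeds in polynomial time.

A *seed* $\sigma\in\mathbb F^e$ gives $x$ the sequence of values $g_x\cdot\sigma$. For a uniformly random seed, these sequences are uniform and independent within each $S\in\mathcal S$.

Call a seed *balanced* if no type is given to more than $2J^2$ variables. The number of variables of a given type has mean $J^2$ and, by pairwise independence, variance at most $J^2$. By Chebyshev's inequality and a union bound, a seed is unbalanced with probability at most $1/J<1/2$.

### 6.3 The Reduction

Put $k=2q+2$. For each balanced seed, let $\mathcal F$ consist of the $k$-subsets of $V$ whose types form a refuting set, and output $P_{\mathcal F}$. This takes polynomial time. Since $k$ is constant, the distributions are explicit and the hub has polynomially many values.

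Suppose that the system has a satisfying assignment. Let $C$ consist of the variables whose type forbids the assigned value of some unknown. The types in $V\setminus C$ are not refuting, so $C$ meets every member of $\mathcal F$. For a random seed, each variable lies in $C$ with probability at most $r/q=\eta$, independently along each path. By Lemma 4.1(b), at least half of the seeds have $w(C)\le\varepsilon m$, so one of these is balanced. For that seed, Lemma 4.1(a) gives $a(P_{\mathcal F})\le(1+\varepsilon)n$.

Suppose instead that the system has value at most $\gamma$, and fix a balanced seed. A set $Z$ of at least $b$ variables carries at least $\beta J^3/(2J^2)=\beta J/2$ different types. By Lemma 6.1, and since $b\ge2q$ for large $m$, it contains $2q$ variables whose types are refuting. Adding any two variables outside $Z$ gives a member of $\mathcal F$. So $\mathcal F$ is rich, and $P_{\mathcal F}$ is $\varepsilon$-dense by Lemma 4.4. This proves Theorem 3.2. ∎

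## 7 Binary Variables

Writing the hub in binary would multiply the number of its incoming arcs by a logarithmic factor. For Theorem 3.5 we therefore use a different construction. Most variables belong to large blocks, one for each constraint. A block can be made independent by conditioning on a variable that stands for a satisfying pair of its constraint. Conditioning on two inconsistent pairs makes all block variables dependent.

### 7.1 Construction

Take a constraint system from Theorem 2.2 with $\gamma=\varepsilon/2$ and with $\nu\ge2/\varepsilon$ large. For each constraint $g$, let $V_g$ contain one *choice variable* for each satisfying pair. As in [Feige et al., 1996], two choice variables *conflict* if they belong to the same constraint or give different values to a common unknown. If the system is satisfiable, some conflict-free set meets every $V_g$. If it has value at most $\gamma$, every conflict-free set has at most $\gamma\nu$ members.

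Add a variable $c_g$ for each constraint and one variable $o$. These and the choice variables are the *control variables*. Let $\kappa$ be their number. For each $g$, add a *block* $Y_g$ of $D=\kappa^2$ variables, and let $Y$ be the union of the blocks. Then $n=\nu D+\kappa$ and $\kappa\le D\le\varepsilon n/2$.

Put $t=n^{-34}$. Let $X_g$ be the sum of the variables in $V_g$. Let $\Gamma$ be the sum of $xx'$ over all unordered conflicting pairs, and let $W$ be the sum of $yy'$ over all unordered pairs in $Y$. For $a=\pm1$, define

$$Q_g^a=\prod_{y\in Y_g}(1+t^4ay)=E_g+aO_g,$$

where $E_g$ and $O_g$ collect the terms of even and odd degree in $Q_g^{+1}$. Let $z$ be an auxiliary sign, not a variable of $U$, and write $\langle\cdot\rangle$ for the average over $z$. Put

$$K_g=(1+tzX_g)(1+toc_g)+tc_g(X_g+tz),\qquad R_g=E_g+(c_g/t-o)\,O_g .$$

The distribution $P$ has density

$$p=(1+toW)\,\Big(\big\langle\textstyle\prod_gK_g\big\rangle+to\,\Gamma\Big)\prod_gR_g. \tag{4}$$

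Regard $t$ for the moment as an indeterminate. Since $t^4$ divides $O_g$, the expression (4) is a polynomial with integer coefficients and constant term $1$, and $R_g\equiv1\pmod{t^3}$.

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its terms at $t=n^{-3}$. This quantity is submultiplicative and does not increase under averaging. We have $\|toW\|,\|to\Gamma\|\le1/n$ and $\|K_g\|,\|R_g\|=1+O(n^{-3})$. Hence $\|p\|\le3/2$ for large $n$. In particular, $p\ge1/2$ at $t=n^{-34}$.

### 7.2 Marginals

Let $S$ be a conflict-free set of choice variables. Call $g$ *touched* if $S$ contains a member of $V_g$, and denote this unique member by $x_g$. Average (4) over the choice variables outside $S$. The term with $\Gamma$ vanishes, and $K_g$ becomes

$$(1+tzx_g)\big(1+tc_g(o+x_g)\big)\ \text{ if $g$ is touched},\qquad 1+tc_g(o+tz)\ \text{ otherwise}. \tag{5}$$

For any $a$ not involving $c_g$,

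$$\text{the average over $c_g$ of }\ \big(1+tc_g(o+a)\big)R_g\ \text{ equals }\ E_g+aO_g. \tag{6}$$

Averaging over all $c_g$ and then over $o$, we find that $S\cup Y$ has density

$$\Big\langle\prod_{g\text{ touched}}(1+tzx_g)\,Q_g^{x_g}\prod_{g\text{ untouched}}(E_g+tzO_g)\Big\rangle. \tag{7}$$

The average of (7) is $1$. So $p$ is the density of a positive distribution.

To show that it is explicit, we use an identity test in the spirit of [Raz and Shpilka, 2005]. Partition $U$ into the parts $\{o\}$ and $Y_g\cup V_g\cup\{c_g\}$. Call an expression *simple* if it is a sum of polynomially many products with one factor for each part, where each factor is itself a sum of polynomially many products of functions of single variables of that part.

The density $p$ is simple: split according to the values of $o$ and $z$, expand $W$ and $\Gamma$, and write $E_g$ and $O_g$ in terms of $Q_g^{\pm1}$. The sum and the product of two simple expressions are simple. A simple expression can be averaged over any set of variables factor by factor, and it stays simple. So we can compute all marginals, and also the average of $(p_{XYZ}\,p_Z-p_{XZ}\,p_{YZ})^2$ for any statement $I(X,Z,Y)$, exactly and in polynomial time. That average is zero if and only if the statement holds.

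### 7.3 Sparse I-maps

Suppose that the system is satisfiable, and let $S$ be conflict-free and touch every $g$. By (5), the density of $S$, $Y$, $o$ and the $c_g$ is

$$\Big\langle\prod_g(1+tzx_g)\Big\rangle\cdot\prod_gQ_g^{x_g}\cdot(1+toW)\cdot\prod_g\frac{\big(1+tc_g(o+x_g)\big)R_g}{Q_g^{x_g}} .$$

The first factor is a density for $S$. The second generates each $y\in Y_g$ from $x_g$ alone, and the third generates $o$ from $Y$. By (6), each quotient is a conditional density of $c_g$ given $Y_g$, $o$ and $x_g$.

The choice variables occur only in the middle factor of (4), which contains no block variable. So they are independent of $Y$ given $o$ and the $c_g$.

Order the variables as $S$, $Y$, $o$, the $c_g$, and the remaining choice variables. Join all pairs of control variables, and for each $y\in Y_g$ add the arcs $x_g\to y$, $y\to o$ and $y\to c_g$. By the two preceding paragraphs this structure satisfies (1). It has $3\nu D+\binom\kappa2\le(3+\varepsilon)n$ arcs.

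### 7.4 Dense I-maps

Call a set of control variables *safe* if it is a conflict-free set of choice variables.

**Lemma 7.1** *Let $u,v\in Y$ be distinct, let $Z\subseteq U\setminus\{u,v\}$, and let $S$ be the set of control variables in $Z$. If $I(u,Z,v)$ holds, then $S$ is safe and touches the constraint of $u$ or of $v$.*

*Proof.* Suppose that the conclusion is false. Consider $\Delta$ from (2) as a polynomial in $t$ with integer coefficients. We first show that it has a non-zero term of degree at most $10$. Here $O(t^j)$ denotes a multiple of $t^j$. Always $f_0=1+O(t)$.

Modulo $t^3$, the terms of (4) that contain a block variable are

$$toW+t^2W\Big(\Gamma+\sum_gc_g+o\sum_gc_gX_g\Big).$$

If $o\in S$, then $f_3=t+O(t^2)$ and $f_1,f_2=O(t)$. Thus $\Delta=t+O(t^2)$.

If $o\notin S$ and $S$ is not safe, let $i\ge1$ be the number of variables $c_g$ in $S$ plus the number of conflicting pairs in $S$. Then $f_3=it^2+O(t^3)$ and $f_1,f_2=O(t^2)$. Thus $\Delta=it^2+O(t^3)$.

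Finally, let $S$ be safe, with the constraints of $u$ and $v$ untouched. In (7), the factor of an untouched $g$ is

$$1+t^5z\sum_{y\in Y_g}y+t^8\sum_{\{y,y'\}\subseteq Y_g}yy'+O(t^{13}),$$

and every factor is $1+O(t)$. Since $\langle z\rangle=0$, we get $f_1,f_2=O(t^6)$. If $u$ and $v$ lie in the same block, then $f_3=t^8+O(t^9)$. Otherwise $f_3=t^{10}+O(t^{11})$. In both cases $\Delta$ has the same lowest term as $f_3$.

Let $j\le10$ be the degree of the lowest term of $\Delta$. We have $\|\Delta\|\le\|p\|^2<3$. So at $t=n^{-34}$ the higher terms have total absolute value at most $3(tn^3)^{j+1}\le3t^j/n<t^j$. Hence $\Delta\ne0$, contradicting (2). ∎

Suppose now that the system has value at most $\gamma$. Take an I-map and an ordering that it obeys. The sets of control variables that precede the various block variables are nested. Let $S^*$ be the largest safe one, or the empty set if none is safe. Discard the at most $\gamma\nu$ blocks whose constraints $S^*$ touches.

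Every safe set in the nested family is contained in $S^*$. So by Lemmas 2.1 and 7.1, the remaining block variables form a clique. Its size is at least $(1-\gamma)\nu D\ge(1-\varepsilon/2)^2n\ge(1-\varepsilon)n$. Thus $P$ is $\varepsilon$-dense, which proves Theorem 3.5. ∎

## 8 Conclusion

We have determined the approximability of the problem that Bouckaert proved NP-hard. Pruning along an arbitrary ordering comes within a factor $n/2$ of the minimum number of arcs, and no polynomial-time algorithm improves the constant $1/2$ unless P = NP. Even when an I-map with $(1+\varepsilon)n$ arcs exists, omitting a fixed fraction of all possible arcs is NP-hard and takes exponentially many independence queries.

For binary variables, the best constant lies between $1/6$ and $1/2$, and its value is open. The hub in the proof of Theorem 3.4 has exponentially many values, and we have not shown that bound for small value sets. Finally, each of our sparse I-maps has one variable with a linear number of parents. The theorems therefore concern the number of arcs, and they do not give a corresponding gap for the number of parameters or for parent-sets of bounded size.

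## References

[Arora and Safra, 1998] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM* 45.

[Arora et al., 1998] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45.

[Bhattacharyya et al., 2024] A. Bhattacharyya, D. Choo, S. Gayen and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.

[Bouckaert, 1994] R. R. Bouckaert. Properties of Bayesian belief network learning algorithms. *Proc. UAI*.

[Chickering, 1996] D. M. Chickering. Learning Bayesian networks is NP-complete. *Learning from Data: Artificial Intelligence and Statistics V*.

[Chickering et al., 2004] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* 5.

[Dasgupta, 1999] S. Dasgupta. Learning polytrees. *Proc. UAI*.

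[Dinur et al., 2005] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34.

[Feige et al., 1996] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.

[Franquesa Monés et al., 2026] M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

[Gabber and Galil, 1981] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22.

[Harviainen et al., 2026] J. Harviainen, F. Sommer and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

[Hoory et al., 2006] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

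[Krivelevich, 2019] M. Krivelevich. Expanders – how to find them, and what to find in them. arXiv:1812.11562.

[Lipton et al., 1979] R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16.

[Lund and Yannakakis, 1994] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Raskutti and Uhler, 2018] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27.

[Raz and Shpilka, 2005] R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Comput. Complexity* 14.

[Schulman, 1992] L. J. Schulman. Sample spaces uniform on neighborhoods. *Proc. STOC*.

[Spirtes et al., 2000] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press.
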